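\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\Cl}{\mathbf{C}}
\newcommand{\Gm}{\mathbf{G}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\Lm}{\mathbf{L}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Sm}{\mathbf{S}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\smin}{s_{\min}}
\SetKwInput{KwInput}{Input}
\SetKwInput{KwOutput}{Output}

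\begin{document}
\title{Information Aggregation Meets a Dishonest Majority:\\ Clustering under Joint-task Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
DMI-clustering aggregates a crowd's answers to multi-choice questions without ground truth. Its output is unaffected by people's strategies if the crowd is infinite, everyone treats her tasks one at a time, and the average strategy is invertible. We determine what can be recovered when only an $\alpha$ fraction of people are honest and the others pool their signals and report anything they like, provided that their reports depend on the signals and not on the identities of the tasks.

Suppose that each person answers $q$ random tasks out of $n$, and that the tasks split into $q+1$ groups of full rank. With an infinite crowd, the honest DMI-clustering can be recovered against every coalition if and only if $\alpha>2^{-q}$, for any number of options and however weak the signals are. Our aggregator uses no verified answer, and below the threshold it may abstain but is never wrong. If instead everyone answers all tasks, the right invariance is projective: for tasks in general position and a fixed number of options, an exponentially small honest fraction determines the data up to a projective map, while no honest fraction below one guarantees the DMI-clustering, even for binary questions.

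For well-conditioned tasks, with all parameters but $n$ fixed and $\alpha>2^{-q}$, a crowd of $\Theta(n\log n)$ people is necessary and sufficient to approximate the data up to a linear map. Polynomial time is achieved with $O(n^{\ell^*/2}\log n)$ people, for a \emph{masking order} $\ell^*$ determined by $\alpha$, $q$ and the prior. This exponent is optimal for low-degree tests. At the smallest feasible workload $q\ge3$ it is also optimal under the sparse LPN conjecture, already for binary questions.
\end{abstract}

\section{Introduction}

A platform that collects subjective evaluations usually cannot check them, and the people who supply them may not report what they think. Kong \cite{kong21} asked for an aggregation method whose result is the same whatever strategies people use, and answered the question through clustering. Represent each task by the distribution of the answers it receives. If every person passes each of her private answers through a fixed stochastic matrix, then all of these points move by one linear map. An affine-invariant method, such as her Determinant MaxImization (DMI)-clustering, ignores this map as long as it is invertible.

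Both conditions are in the hands of the people being aggregated. Invertibility is the first to fail.

\begin{example}
The options are ``good'' and ``bad''. Half of the people are honest and half always report the opposite. Every task receives the feedback $(50\%,50\%)$, and there is nothing left to cluster.
\end{example}

The information has not disappeared here. If each person answers two tasks, we can record whether her two answers agree, and this is the same for a liar as for an honest person. But people who see several tasks can also coordinate their answers across the tasks.

\begin{example}
Each person answers two tasks. A quarter of the people are honest, a quarter flip both answers, a quarter flip only the first, and a quarter flip only the second. Now each pair of answers is uniformly random, whichever tasks were assigned.
\end{example}

With three tasks per person, the same honest quarter can no longer be hidden. The others can still flip a random pair of their answers. This erases everything except the parity of the three signals, and leaves the platform with a system of noisy linear equations.

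These examples raise three questions. How many honest people do we need? What exactly do they allow us to recover? How large must the crowd be if the recovery is to be efficient? We answer them for coalitions that may use any function of everybody's signals. We keep the premise of the multi-task model that the tasks look alike a priori, so that people can tell them apart only through their signals.

The starting point is that an arbitrary strategy, though no longer linear, is \emph{multilinear} in the tasks that a person receives. Fix all of her tasks but one, and the probability of any report is a linear function of the remaining task's honest answer distribution. A coalition therefore cannot create a false direction in the data. It can only try to erase a true one, and to do so it must make $2^q$ disjoint populations of signal vectors look the same.

\paragraph{Our results} There are $n$ tasks with $C$ options, each person answers $q$ random tasks, and an $\alpha$ fraction of people are honest.
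\begin{description}
\item[Joint-task strategies \& Span extraction] With an infinite crowd, our aggregator either abstains or returns the honest data up to an invertible linear map, and hence the honest DMI-clustering. If the tasks split into $q+1$ groups of full rank, it succeeds against every strategy profile that could be overcome by knowing the profile. This includes all profiles with $\alpha>2^{-q}$, and the threshold is sharp (Theorem~\ref{thm:span}). We also find the sharp threshold when the coalition is better informed than the honest people.
\item[Common tasks \& Projective invariance] If $q=n$, any positive fraction of dishonest people can imitate a small projective transformation of the data. Even for binary questions, no method is then guaranteed to return the honest DMI-clustering. For tasks in general position and fixed $C$, the projective class of the data survives with an honest fraction $e^{-\Omega(n)}$ (Theorem~\ref{thm:proj}).
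\item[Finite crowd \& Masking order] Let the tasks be well conditioned, let $\alpha>2^{-q}$, and fix all parameters but $n$. Then $\Theta(n\log n)$ people are necessary and sufficient for entrywise approximate recovery, and $O(n^{\ell^*/2}\log n)$ suffice in polynomial time, where $2\le \ell^*\le q$ is the masking order (Theorem~\ref{thm:finite}). We match this exponent by a lower bound for low-degree tests, and for binary questions at the smallest feasible $q\geq 3$ by a reduction from sparse LPN (Theorem~\ref{thm:lower}). For a uniform prior, $q>\log_2(1/\alpha)$ makes recovery possible, and $q>C/(2\alpha)$ makes it efficient with a near-linear crowd.
\end{description}

\subsection{Related Work}

The ``surprisingly popular'' method \cite{psm17} corrects plurality vote by the prior. DMI-clustering \cite{kong21} coincides with it for binary questions and is invariant to strategies under the conditions above. It grew out of the determinant-based payments of \cite{kong24}. Frongillo \cite{frongillo26} studies those payments under joint-task strategies, and shows that truth-telling remains an equilibrium but is no longer dominant. We study aggregation under the same strategies and also allow collusion. We make no claim about payments.

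The closest work on a dishonest majority is by Meister and Valiant \cite{mv18}. There each task has a true binary label, and honest workers err with probability $\nu$. If $\alpha>(2-2\nu)^{-q}$, most labels can be recovered from about $n^q$ workers and a few verified labels. Our threshold takes the same value in that special case, so the number itself is theirs. Their adversary is stronger than ours, since it knows which tasks it is answering, and this is why verified labels are needed. Our tasks have no labels: each has its own arbitrary distribution over $C$ options, and the goal is the geometry of these distributions. Other work on adversarial crowds uses trusted evaluations \cite{svc16} or limits the adversaries in each worker's neighborhood \cite{mo20}.

Several tools come from elsewhere. The exponent $\ell/2$, the use of limited independence to hide a solution, and spectral recovery from an unfolded tensor are familiar from planted constraint satisfaction \cite{fpv18}. The masking order is an analogue, taken in the worst case over strategies, of the leap exponents of multi-index models \cite{abm23,dlb25}. Our spectral algorithm follows the sequential plan of Damian, Lee and Bruna \cite{dlb25}. The low-degree bound uses the framework of \cite{kwb19,bbhls21}. The relation between permuted product tensors and projective point configurations is studied in algebra \cite{bf18}.

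\section{Joint-task Strategies \& Span Extraction}\label{sec:span}

This section gives the model and an aggregator for an infinite crowd, and characterizes the strategies that defeat aggregation.

\paragraph{Setting} There are $n$ tasks with $C\ge2$ options. Task $t$ has a \emph{state} $\av_t$, a row probability vector in $\R^C$. The states are the rows of $\A\in\R^{n\times C}$, whose column space is $V$. Each of $m$ agents independently receives a uniformly random tuple $(t_1,\dots,t_q)$ of $q\ge2$ distinct tasks, and independent signals $x_j\sim\av_{t_j}$. She submits a report $r\in[C]^q$. The aggregator sees each agent's tasks and report.

A \emph{clustering} is a matrix $\Cl\in\{0,1\}^{n\times C}$ with one $1$ in each row. Its \emph{score} on $\B\in\R^{n\times C}$ is $|\det(\Cl^\top\B)|$, and a \emph{DMI-clustering} of $\B$ is a clustering of highest score. For $\A$ of rank $C$ this is the definition in \cite{kong21}, and we call the result the \emph{honest} DMI-clustering. Any basis of $V$ has the same DMI-clusterings as $\A$, so our goal is to recover $V$. We use two facts from \cite{kong21}. If $\A$ has rank $C$ and exactly $C$ distinct rows, its DMI-clustering is the partition into equal rows. If $C=2$, it splits the tasks at the mean state.

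\paragraph{Model} Each agent is honest with probability $\alpha\in(0,1)$, independently of the tasks, the signals and the other agents.\footnote{The positive results hold with the same proofs for any fixed set of at least $\alpha m$ honest agents.} An honest agent passes each signal independently through an invertible stochastic matrix $\Sm$. The main case is $\Sm=\I$, where she reports her signals. A general $\Sm$ describes honest agents who see only a noisy copy of what the coalition sees, which might be the ground truth.

The other agents form a coalition. They may know $\A$, who is honest, everybody's signals and the honest reports. The only restriction is that, given all signals and the honest set, the reports are independent of the task tuples. Some such restriction is needed: if $\alpha\le1/2$, a coalition that recognizes tasks can impersonate the honest agents of any other state matrix.

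A \emph{strategy} is a stochastic matrix $\K$ whose rows are indexed by $x\in[C]^q$ and whose columns are indexed by $r\in[C]^q$. We view it as a multilinear map,
\[
\K(v_1,\dots,v_q):=(v_1\otimes\cdots\otimes v_q)\K,\qquad v_j\in\R^C,
\]
with coordinates $\K_r(v_1,\dots,v_q)$. An infinite crowd with average strategy $\K$ shows the aggregator the \emph{feedback}
\[
F(t_1,\dots,t_q)=\K(\av_{t_1},\dots,\av_{t_q})\qquad\text{for distinct }t_1,\dots,t_q.
\]
We call $\K$ \emph{$\alpha$-honest} if $\K\ge\alpha\Sm^{\otimes q}$ entrywise. The coalition can realize any such $\K$ by playing $(\K-\alpha\Sm^{\otimes q})/(1-\alpha)$ independently. Lemma~\ref{lem:iid} will show that collusion leads to nothing more in the limit.

We call $\K$ \emph{symmetric} if it is unchanged when the same permutation is applied to the positions of $x$ and $r$. By permuting each agent's positions at random, the aggregator replaces $\K$ by a symmetric strategy, which is $\alpha$-honest if $\K$ is.

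\medskip
\begin{algorithm}[H]
\DontPrintSemicolon
\KwInput{the feedback $F$}
\KwOutput{a subspace of $\R^n$, or ``abstain''}
\For{each partition $G_0,G_1,\dots,G_q$ of the tasks}{
 \For{$h=1,\dots,q$}{
  Form $\B_h$ with rows indexed by $t\in G_0\cup G_h$. It has a column for each position $j$, each filling of the other positions by distinct tasks outside $G_0\cup G_h$, and each report $r$. The entry in row $t$ is $F_r$ with $t$ in position $j$\;
 }
 \If{the rows $G_0$ of every $\B_h$ have rank $C$}{
  \Return $\{v\in\R^n: v|_{G_0\cup G_h}\text{ is in the column space of }\B_h\text{ for all }h\}$\;}
}
\Return ``abstain''\;
\caption{\textbf{Span extraction}}\label{alg:span}
\end{algorithm}
\medskip

The algorithm does not use $\alpha$, $\Sm$ or $\K$. Running time is the subject of Section~\ref{sec:finite}.

\begin{definition}[Redundant tasks, dead direction]
$\A$ is \emph{redundant} if the tasks split into $q+1$ groups such that the states in each group span $\R^C$. A nonzero $u\in\R^C$ is a \emph{dead direction} of $\K$ if $\K(v_1,\dots,v_q)=0$ whenever some $v_j$ equals $u$.
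\end{definition}

Any $n\ge(q+1)C$ states in general position are redundant. Define
\[
d:=\min\Big\{\frac{\|u\Sm\|_1}{\|u\|_1}:u\ne0,\ \sum_cu(c)=0\Big\},\qquad \tau:=(1+d)^{-q}.
\]
In the main case $\Sm=\I$ we have $\tau=2^{-q}$.

\begin{theorem}\label{thm:span}
With an infinite crowd, span extraction is
\begin{description}
\item[Sound] for every $\A$ and every strategy $\K$, it either abstains or returns $V$;
\item[Complete] if $\A$ is redundant and $\K$ has no dead direction, it returns $V$;
\item[Optimal] if $\K$ has a dead direction and $n\ge(q+1)C$, then two redundant matrices with no common DMI-clustering have the same feedback under $\K$.
\end{description}
Moreover, some $\alpha$-honest strategy has a dead direction if and only if $\alpha\le\tau$. Thus, for $n\ge(q+1)C$, the honest DMI-clustering of every redundant $\A$ can be recovered against every coalition if and only if $\alpha>\tau$.
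\end{theorem}

If $\K$ is an average of strategies $\Sm_i^{\otimes q}$, then looking at the first report shows that a dead direction is killed by the average of the $\Sm_i$. So for redundant tasks the theorem covers all the profiles allowed in \cite{kong21}.

Redundancy cannot be dropped. Take $\Sm=\I$ and noiseless binary tasks, of which only $q-1$ are ``bad''. Only $2^q-1$ signal vectors occur, and reporting a uniformly random one of them hides an honest fraction $1/(2^q-1)>2^{-q}$.

\begin{proof}[Proof of Theorem~\ref{thm:span}]
We first prove soundness. By multilinearity, $\B_h=\A_{G_0\cup G_h}\Lm_h$ for a matrix $\Lm_h$ with $C$ rows. If the rows $G_0$ of $\B_h$ have rank $C$, then so do $\A_{G_0}$ and $\Lm_h$. Hence $\B_h$ and $\A_{G_0\cup G_h}$ have the same column space. A vector is therefore in the output exactly when, for each $h$, it agrees on $G_0\cup G_h$ with some $\A y_h$. Since $\A_{G_0}$ is injective, all $y_h$ are equal. The output is $V$.

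For completeness, take a partition into groups that span $\R^C$. Suppose $u\Lm_h=0$. Then $\K$ vanishes when any one position holds $u$ and the others hold one state from each of the $q-1$ groups other than $G_0,G_h$. These groups span $\R^C$, so $u$ is zero or dead. Hence $\Lm_h$ has rank $C$, and this partition passes the test.

Now let $u$ be dead. Summing $\K_r(u,e_1,\dots,e_1)$ over $r$ gives $\sum_cu(c)=0$. After scaling, $u=u_+-u_-$ for probability vectors with disjoint supports. Extend $u_+,u_-$ to a basis of probability vectors, and let the rows of $\A$ be these $C$ vectors, each used at least $q+1$ times. Exchanging the states of a task of type $u_+$ and a task of type $u_-$ changes the partition into equal rows. It does not change $F$. This proves optimality.

It remains to find the threshold. Let $\K$ be $\alpha$-honest with dead direction $u=u_+-u_-$. The distribution $P=\K(u_{z_1},\dots,u_{z_q})$ is the same for all $z\in\{+,-\}^q$, and $P(r)\ge\alpha\prod_j(u_{z_j}\Sm)(r_j)$ for each $z$. Choose the best $z$ for each $r$ and sum:
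\[
1\ge\alpha\Big(\sum_c\max\{(u_+\Sm)(c),(u_-\Sm)(c)\}\Big)^q=\alpha\Big(1+\frac{\|u\Sm\|_1}{2}\Big)^q\ge\frac{\alpha}{\tau}.
\]
Conversely, let $u=u_+-u_-$ attain the minimum $d$. The positive and negative parts $w_+,w_-$ of $u\Sm$ each have mass $d$. Let row $c$ of $\Sm'$ be $(\Sm_c+w_-)/(1+d)$ if $u(c)>0$, and $(\Sm_c+w_+)/(1+d)$ otherwise. Then $\Sm'$ is stochastic, $\Sm'\ge\Sm/(1+d)$ and $u\Sm'=0$. So $\Sm'^{\otimes q}$ is $\tau$-honest and $u$ is dead.
\end{proof}

\section{Common Tasks \& Projective Invariance}

Span extraction varies one task while holding the others fixed. This is impossible when everybody receives the same questionnaire, and we now show that the loss is real. In this section the crowd is infinite, $q=n$ and $\Sm=\I$. Each agent still receives the tasks in her own random order.

We say that $\A$ is in \emph{general position} if any $C$ of its rows are independent. We call $\A$ and $\A'$ \emph{projectively equivalent} if $\A'=\mathbf{D}\A\Gm$ with $\Gm$ invertible and $\mathbf D$ invertible and diagonal. We call them \emph{confusable} if two $\alpha$-honest strategies, one for each, give them the same feedback. Put
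\[
\alpha_n:=(n+1)^{C(C-1)/2}\,\Pr\Big[\mathrm{Bin}\big(n,\tfrac1C\big)\le\frac{n+1}{C+1}\Big].
\]
For fixed $C$, Hoeffding's inequality gives $\alpha_n=e^{-\Omega(n)}$.

\begin{theorem}\label{thm:proj}
When every agent answers every task, the following hold.
\begin{description}
\item[The projective class survives] Let $n\ge2C+1$ and $\alpha>1/2$, or let $n\ge C(C+2)$ and $\alpha>\alpha_n$. Then confusable matrices in general position are projectively equivalent.
\item[Small projective maps are invisible] For every $\alpha<1$ and every $\Gm$ close enough to $\I$ in terms of $\alpha,n,C$, any two state matrices with $\av_t'=\av_t\Gm/(\av_t\Gm\one)$ for all $t$ are confusable.
\item[DMI-clustering is lost] For $C=2$, $n\ge3$ and every $\alpha<1$, there are confusable matrices in general position with no common DMI-clustering.
\end{description}
\end{theorem}

The projective class is still informative. In general position, it determines all states once those of $C+1$ tasks are known.

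\begin{proof}
We start with the first part. We may assume that the strategies are symmetric. Let $\omega=\sum_\pi\mathrm{sgn}(\pi)\,e_{\pi(1)}\otimes\cdots\otimes e_{\pi(C)}$. For a tuple $I$ of $C$ tasks, let $[I]$ be the determinant of their states. The signed sum of $\bigotimes_{t\in I}\av_t$ over all orders of $I$ is $[I]\omega$.

Let $I,J$ be disjoint tuples of $C$ tasks with union $U$. Put $I$ first, $J$ second and the other tasks in increasing order. The signed sum of $F$ over the orders of $I$ and of $J$ equals
\begin{equation}\label{eq:bracket}
[I][J]\,\kappa_U,\qquad\text{where }\kappa_U:=\Big(\omega\otimes\omega\otimes\bigotimes_{t\notin U}\av_t\Big)\K.
\end{equation}

We claim that $\kappa_U\ne0$. If $\alpha>1/2$, this holds because $\K$ is strictly diagonally dominant. In the other case, suppose $\kappa_U=0$. Let $k=\lceil(n+2)/(C+1)\rceil$ and $s=n-kC$. Since $n\ge C(C+2)$, we have $0\le s\le k-2$. Divide the tasks outside $U$ into $s$ groups of size $C+1$ and $k-2-s$ groups of size $C$.

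The left kernel of $\K$ is closed under permuting positions. So we stay in the kernel if we antisymmetrize each small group, and all but one chosen task in each large group. By general position, the result is a nonzero multiple of $\omega^{\otimes k}\otimes\av_{t_1}\otimes\cdots\otimes\av_{t_s}$ up to the order of positions, where $t_1,\dots,t_s$ are the chosen tasks. Each large group spans $\R^C$. Hence the kernel contains $\omega^{\otimes k}\otimes(\R^C)^{\otimes s}$ and all its permutations.

We now use Schur--Weyl duality \cite{fh91} and the standard dimension bounds \cite{cm06}. The space $(\R^C)^{\otimes n}$ is a direct sum of spaces $E_\lambda$ over partitions $\lambda_1\ge\dots\ge\lambda_C\ge0$ of $n$. Each $E_\lambda$ is spanned by tensors that are antisymmetric in every column of some Young tableau of shape $\lambda$, and
\[
\dim E_\lambda\le(n+1)^{C(C-1)/2}\frac{n!}{\lambda_1!\cdots\lambda_C!}.
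\]
If $\lambda_C\ge k$, the tableau has $k$ columns of height $C$. Each of them gives a factor $\omega$, so $E_\lambda$ lies in the kernel. Summing over $\lambda_C\le k-1\le(n+1)/(C+1)$ gives $\mathrm{rank}\,\K\le\alpha_nC^n$. The eigenvalues of a stochastic matrix have modulus at most one, so
\[
\alpha C^n\le\mathrm{tr}\,\K\le\mathrm{rank}\,\K\le\alpha_nC^n .
\]
This contradiction proves the claim.

Let $\A'$ be confusable with $\A$, and put $\rho(I)=[I]'/[I]$, which is nonzero and depends only on the set $I$. By \eqref{eq:bracket} and the claim, $\rho(I)\rho(J)$ depends only on $I\cup J$ for disjoint $I,J$. Thus, for tasks $t\ne t'$, the ratio $\rho(I_0\cup\{t\})/\rho(I_0\cup\{t'\})$ is the same for any two disjoint $(C-1)$-sets $I_0$ that avoid $t,t'$. As $n\ge2C+1$, two such sets that differ in one element are both disjoint from a third. So the ratio is a number $g_{tt'}$ that does not depend on $I_0$. Taking $I_0$ to avoid three tasks gives $g_{tt'}g_{t't''}=g_{tt''}$, so $g_{tt'}=g_t/g_{t'}$ for some nonzero numbers $g_t$. It follows that $\rho(I)/\prod_{t\in I}g_t$ is constant. Hence $\A'$ and $\mathrm{diag}(g)\A$ have proportional maximal minors, and so the same column space.

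For the second part, rescale $\Gm$ so that $\prod_t\av_t\Gm\one=1$. It remains close to $\I$. For every order of the tasks, $\bigotimes_j\av'_{t_j}=(\bigotimes_j\av_{t_j})\Gm^{\otimes n}$. Define
\[
\K'=\alpha\I+(1-\alpha)C^{-n}\one\one^\top,\qquad
\K=\Gm^{\otimes n}\K'+C^{-n}(\one-\Gm^{\otimes n}\one)\one^\top .
\]
The rows of $\K$ sum to one. All entries of $\K'-\alpha\I$ are positive and $\K\to\K'$ as $\Gm\to\I$, so $\K$ is an $\alpha$-honest strategy. Finally $(\bigotimes_j\av_{t_j})(\one-\Gm^{\otimes n}\one)=0$, so $(\A,\K)$ and $(\A',\K')$ have the same feedback.

For the third part, let $\av_t=(\theta_t,1-\theta_t)$ with distinct $\theta_t\in(0,1)$ whose mean is $\theta_1$. The map $\mathrm{diag}(g,1)$ sends $\theta$ to $g\theta/(g\theta+1-\theta)$, whose derivative at $g=1$ is $\theta(1-\theta)$. This is strictly concave in $\theta$. So task $1$ lies above the new mean for $g$ slightly above one, and below it for $g$ slightly below one, while the other tasks stay on their sides. The two resulting matrices are confusable by the second part.
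\end{proof}

\section{Finite Crowd \& Masking Order}\label{sec:finite}

We return to a fixed workload $q$ with $\alpha>\tau$, and let $n$ grow. We call $\A$ \emph{$\sigma$-conditioned} if $\A^\top\A\succeq\sigma^2n\I$. Its \emph{prior} is the mean state $\bar\av$. A matrix $\hat\A\in\R^{n\times C}$ is an \emph{$\varepsilon$-copy} of $\A$ if, for some invertible $\mathbf T$, every entry of $\hat\A\mathbf T-\A$ is at most $\varepsilon$ in absolute value. A copy is all we need for clustering.

\begin{lemma}\label{lem:copy}
Let $\hat\A$ be an $\varepsilon$-copy of a $\sigma$-conditioned $\A$. On $\A$, every DMI-clustering of $\hat\A$ has at least $1-O(\varepsilon)$ times the highest score. If $\A$ has exactly $C$ distinct rows and $\varepsilon$ is small enough, it is the honest DMI-clustering. The constants depend only on $C$ and $\sigma$.
\end{lemma}

The cost of computing a copy depends on how well the coalition can hide an unknown part of the data from an aggregator who already knows the rest.

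\begin{definition}[Masking order]
Let $p$ be a probability vector with positive entries. A \emph{split} is a decomposition $\R^C=\mathcal B\oplus\mathcal H$ such that $p\in\mathcal B$, $\mathcal H\ne\{0\}$, and the entries of each vector in $\mathcal H$ sum to zero. A strategy \emph{masks} the split to order $\ell$ if $\K(v_1,\dots,v_q)=0$ whenever between $1$ and $\ell$ of the $v_j$ lie in $\mathcal H$ and the others lie in $\mathcal B$. The \emph{masking order} $\ell^*$ is the least $\ell\ge2$ such that no $\alpha$-honest strategy masks any split to order $\ell$.
\end{definition}

Masking to order $q$ makes every nonzero vector of $\mathcal H$ dead. So $\ell^*\le q$ by Theorem~\ref{thm:span}. From now on $C,q,\alpha,\Sm,p,\sigma,\varepsilon,\delta$ are fixed, and the algorithms and implied constants may depend on them. We do not optimize these constants.

\begin{theorem}\label{thm:finite}
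Let $\alpha>\tau$, let $n$ be large enough, and let $\A$ be $\sigma$-conditioned. Against every coalition, an $\varepsilon$-copy of $\A$ can be found with probability at least $1-\delta$
\begin{description}
\item[With unlimited time] from $O(n\log n)$ agents;
\item[In polynomial time] from $O(n^{\ell^*/2}\log n)$ agents, provided that $\bar\av$ lies in a sufficiently small fixed neighborhood of $p$.
\end{description}
\end{theorem}

For the lower bounds, a statistic has \emph{degree} $D$ if it is a sum of functions that each depend on the data of at most $D$ agents. In \emph{$q$-sparse LPN} with noise $\nu\in(0,1/2)$, there is a uniformly random secret $s\in\{0,1\}^n$. A sample consists of $q$ random distinct indices and the parity of $s$ on them, flipped with probability $\nu$. The goal is to find $s$ up to complement. For $q\geq3$, this is conjectured to be impossible in polynomial time from $n^{q/2-\Omega(1)}$ samples; see \cite{alekhnovich03,fpv18}.

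\begin{theorem}\label{thm:lower}
Let $\alpha>\tau$. In each statement, $\varepsilon$ is a sufficiently small constant.
\begin{description}
\item[Any aggregator] If $\sigma^2<1/C$, finding an $\varepsilon$-copy of every $\sigma$-conditioned matrix with constant probability takes $\Omega(n\log n)$ agents.
\item[Low-degree tests] Let $\ell^*\ge3$ and $\xi>0$. There are an $\alpha$-honest strategy, a matrix $\A_0$ of rank less than $C$, a constant $\sigma>0$, and a random $\A$ that with probability $1-o(1)$ is $\sigma$-conditioned with prior $p+o(1)$, with the following properties. For $m\le n^{\ell^*/2-\xi}$, every statistic $f$ of degree at most $n^{\xi/(2q)}$ satisfies
\[
|\E_{\A}f-\E_{\A_0}f|\le o(1)\sqrt{\mathrm{Var}_{\A_0}f}.
\]
Yet any aggregator that finds an $\varepsilon$-copy of $\A$ distinguishes the two cases, given $n$ more agents and polynomial additional time.
\item[Sparse LPN] Let $C=2$, $\Sm=\I$, $q\ge3$ and $2^{-q}<\alpha\le2^{1-q}$. For every $\nu$ there is $\sigma>0$ such that a polynomial-time aggregator that finds $\varepsilon$-copies of $\sigma$-conditioned matrices with prior $(\frac12,\frac12)+o(1)$ from $m$ agents solves $q$-sparse LPN in polynomial time from $m$ samples.
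\end{description}
\end{theorem}

The next proposition shows how the workload buys efficiency. For a uniform prior and fixed $C,h$, the workload needed to reach $\ell^*\le2h$ is $\Theta(\alpha^{-1/h})$.

\begin{proposition}\label{prop:order}
Let $\Sm=\I$, $\alpha>2^{-q}$ and $h\ge1$. If $\alpha\binom qh>(2\min_cp(c))^{-h}$, then $\ell^*\le2h$. If $p(1)=p(2)$, then $\alpha\le(2q)^{-h}$ implies $\ell^*>2h$, and $\alpha\le2^{1-q}$ implies $\ell^*=q$.
\end{proposition}

\subsection{From a Seed to a Copy}

We first remove collusion by subsampling. Write $(n)_q=n(n-1)\cdots(n-q+1)$, and let $\pi(x)$ be the probability that an agent's signal vector is $x$. If $\A$ is $\sigma$-conditioned, then $\bar\av(c)\ge\frac1n\sum_t\av_t(c)^2\ge\sigma^2$, so $\pi(x)=\prod_j\bar\av(x_j)+O(1/n)$ is bounded away from zero.

\begin{lemma}\label{lem:iid}
Suppose that $\pi$ is bounded away from zero. Pick $\lfloor\delta m/(2C^{2q})\rfloor$ distinct agents at random and permute the positions of each at random. Up to total variation distance $\delta/2+o(1)$, their data form a mixture of i.i.d.\ sequences. Each component has a law
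\begin{equation}\label{eq:law}
P(t_1,\dots,t_q,r)=\K_r(\av_{t_1},\dots,\av_{t_q})/(n)_q,
\end{equation}
where $\K$ is nonnegative and within $o(1)$ of a symmetric $\alpha$-honest strategy. Here $o(1)$ tends to zero as $m\to\infty$, uniformly over coalitions.
\end{lemma}

\begin{proof}
Condition on the honest set, the signals and the reports. The task tuples are then independent, and an agent with signals $x$ has the tuple $(t_j)$ with probability $\prod_j\av_{t_j}(x_j)/((n)_q\pi(x))$. Let $Q(x,r)$ be the fraction of agents with signals $x$ and report $r$, and put $\K(x,r)=Q(x,r)/\pi(x)$.

Apply the law of large numbers to the signals of all agents, and to the signals and reports of the honest ones. With probability $1-o(1)$, the rows of $\K$ sum to $1+o(1)$ and $\K\ge\alpha\Sm^{\otimes q}-o(1)$. By compactness, $\K$ is then within $o(1)$ of an $\alpha$-honest strategy.

Drawing $m'$ balls with or without replacement from an urn of $m$ balls with $c$ colors gives color sequences within total variation distance $cm'/m$ \cite{df80}. Use the $C^{2q}$ pairs $(x,r)$ as colors. Independent draws from $Q$, each followed by an independent task tuple, have law \eqref{eq:law}. The random permutations symmetrize $\K$.
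\end{proof}

So in proving Theorem~\ref{thm:finite} we may assume independent samples from \eqref{eq:law}, and aim for success probability $1-o(1)$. Each stage will use fresh samples.

For $f,g\in\R^n$, let $\langle f,g\rangle=\frac1n\sum_tf(t)g(t)$, with norm $\|f\|$, and let $\mu(f)=\frac1n\sum_tf(t)\av_t$. We write $|\cdot|$ for the Euclidean norm on $\R^C$ and $\smin$ for the $C$-th singular value. Writing $v=\A y$ shows that
\begin{equation}\label{eq:basic}
\|v\|_\infty\le\|v\|/\sigma\quad\text{and}\quad|\mu(v)|\ge\sigma\|v\|\qquad\text{for }v\in V.
\end{equation}
Also $|\mu(f)|\le\|f\|$ for every $f$. The determinant $\det(\mathbf X^\top\A)$ is affine in each row of $\mathbf X$, so over row-stochastic $\mathbf X$ its absolute value is maximized at a clustering. Taking $\mathbf X=\A$ gives
\begin{equation}\label{eq:opt}
\max_{\Cl}|\det(\Cl^\top\A/n)|\ge\sigma^{2C}.
\end{equation}

\begin{definition}[Seed, response]
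A \emph{$\gamma$-seed} is a matrix $\W\in[-1,1]^{n\times C}$ with $\smin(\W^\top\A/n)\ge\gamma$. For any $\W\in[-1,1]^{n\times C}$ with rows $\W_t$, the \emph{response} $\Z(\W)$ is the sample average of the matrix that has $n\,\W_{t_2}\otimes\cdots\otimes\W_{t_q}\otimes e_r$ in row $t_1$ and zeros elsewhere.
\end{definition}

Averages of a bounded function over distinct tuples and over all tuples differ by $O(1/n)$. Hence, entrywise,
\begin{equation}\label{eq:resp}
\E\,\Z(\W)=\A\Lm(\W)+O(1/n),\qquad\Lm(\W):=\K^\flat\big((\A^\top\W/n)^{\otimes(q-1)}\otimes\I\big),
\end{equation}
where $\K^\flat$ is $\K$ rearranged with rows $x_1$ and columns $(x_2,\dots,x_q,r)$. For a symmetric $\alpha$-honest strategy, a nonzero $u$ with $u\K^\flat=0$ would be dead. Theorem~\ref{thm:span} and compactness therefore give a constant $\kappa>0$ with $\smin(\K^\flat)\ge\kappa$ for large $n$. Thus $\Lm(\W)$ has bounded entries and
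\begin{equation}\label{eq:L}
\smin(\Lm(\W))\ge\kappa\,\smin(\W^\top\A/n)^{q-1}.
\end{equation}

\begin{lemma}\label{lem:boost}
Given a $\gamma$-seed for a constant $\gamma>0$, an $\varepsilon$-copy can be computed in polynomial time from $O(n\log n)$ samples, with probability $1-o(1)$.
\end{lemma}

\begin{proof}
Each entry of $\Z(\W)$ averages variables that are bounded by $n$ and have second moment $O(n)$. Let $\eta$ be a small constant. By Bernstein's inequality, $O(\eta^{-2}n\log n)$ samples put all entries within $\eta$ of $\A\Lm(\W)$. Output the $C$ columns $\hat\A$ of $\Z(\W)$ with the largest $\smin$.

By \eqref{eq:L} and Cauchy--Binet, some $C$ columns of $\Lm(\W)$ have $\smin=\Omega(1)$. So $\smin(\hat\A)=\Omega(\sqrt n)$ for small $\eta$. The operator norm of $\A$ is at most $\sqrt n$, so the selected columns $\Lm_0$ of $\Lm(\W)$ also have $\smin(\Lm_0)=\Omega(1)$, with a constant independent of $\eta$. Hence $\hat\A\Lm_0^{-1}=\A+O(\eta)$ entrywise.
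\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}, unlimited time]
For a clustering $\Cl$, each entry of $\Cl^\top\Z(\Cl)/n$ is an average of indicators. By Hoeffding's inequality and a union bound over the $C^n$ clusterings, $O(n/\eta^2)$ samples put all of these matrices within $\eta$ of $(\Cl^\top\A/n)\Lm(\Cl)$. Choose the clustering that maximizes $\smin(\Cl^\top\Z(\Cl)/n)$.

The singular values of $\Cl^\top\A/n$ are at most one. So by \eqref{eq:opt} the honest DMI-clustering is a $\sigma^{2C}$-seed, and by \eqref{eq:L} the maximum is at least $\kappa\sigma^{2Cq}-O(\eta)$. Since $\Lm(\Cl)$ is bounded, the chosen clustering is an $\Omega(1)$-seed for small $\eta$. Apply Lemma~\ref{lem:boost}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:copy}]
We may replace $\hat\A$ by $\hat\A\mathbf T$. For every clustering, $\det(\Cl^\top\hat\A/n)$ and $\det(\Cl^\top\A/n)$ differ by $O(\varepsilon)$. With \eqref{eq:opt}, this proves the first statement.

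Now let $\A=\Cl^*\B$ with $\B$ invertible, and put $\mathbf N=\Cl^{*\top}\Cl^*/n$. From $\B^\top\mathbf N\B\succeq\sigma^2\I$, both $\B^{-1}$ and $\mathbf N^{-1}$ are bounded. So we may assume $\hat\A=\Cl^*+O(\varepsilon)$. Let $\Cl$ be a DMI-clustering of $\hat\A$. The matrix $\Cl^\top\Cl^*\mathbf N^{-1}/n$ is column-stochastic, and its determinant has absolute value $1-O(\varepsilon)$. By Hadamard's inequality it is within $O(\varepsilon)$ of a permutation matrix, which we may take to be $\I$. Hence $\mathbf Y:=\hat\A(\Cl^\top\hat\A)^{-1}$ satisfies $n\mathbf Y=\Cl^*\mathbf N^{-1}+O(\varepsilon)$. Moving task $t$ from cluster $c$ to $c'$ multiplies the determinant by $1+Y_{tc'}-Y_{tc}$. So $\Cl$ puts $t$ where row $t$ of $\mathbf Y$ is largest, which is its cluster in $\Cl^*$.
\end{proof}

\subsection{A Spectral Seed}

To avoid exhaustive search, we find $V$ one direction at a time. We pair up agents who share $\ell-1$ tasks and gave the same report, and use the directions found so far to weight their remaining tasks. For $w\in\R^n$, let $\tilde w$ be $w$ with its entries clipped to $[-1/\sigma,1/\sigma]$.

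\medskip
\begin{algorithm}[H]
\DontPrintSemicolon
\KwInput{samples from \eqref{eq:law}, the order $\ell=\ell^*$, a number of rounds $R=O(\log n)$}
\KwOutput{a seed}
$w_1=\one$\;
\For{$k=1,\dots,C-1$}{
 $\phi(t)=(\tilde w_1(t),\dots,\tilde w_k(t))$ for all $t$, and $\M=0$\;
 \For{each of $R$ rounds}{
  Draw $\mathrm{Poisson}(n^{\ell/2})$ fresh samples and put them in buckets by $(t_2,\dots,t_\ell,r)$\;
  In each bucket with at least two samples, take the first two task tuples $(t_j),(t'_j)$ and add $\prod_{j>\ell}\phi(t_j)\cdot\phi(t_j')$ to entry $(t_1,t'_1)$ of $\M$\;
 }
 $\hat\M=(\M+\M^\top)/(2R)$, and $\Pi=$ the projection orthogonal to $w_1,\dots,w_k$\;
 $w_{k+1}=$ an eigenvector of $\Pi\hat\M\Pi$ for its largest eigenvalue, with $\|w_{k+1}\|=1$\;
}
\Return $\sigma[\tilde w_1\ \cdots\ \tilde w_C]$\;
\caption{\textbf{Spectral seed}}\label{alg:seed}
\end{algorithm}
\medskip

\begin{lemma}\label{lem:clip}
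Let $w$ be a unit vector and $v$ its projection on $V$. Then $\|\tilde w-v\|\le\|w-v\|$. If orthonormal vectors $w_1,\dots,w_C$ are within a small enough constant distance $\Delta$ of $V$, then $\sigma[\tilde w_1\cdots\tilde w_C]$ is a $\sigma^2/2$-seed.
\end{lemma}

\begin{proof}
By \eqref{eq:basic}, $\|v\|_\infty\le1/\sigma$, so clipping moves no entry away from $v$. Hence for $|y|=1$, the vector $\sum_jy_j\tilde w_j$ is within $O(\Delta)$ of a unit vector of $V$. By \eqref{eq:basic}, its image under $\mu$ has length at least $\sigma-O(\Delta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}, polynomial time]
We analyze step $k$ of Algorithm~\ref{alg:seed}, conditioned on $w_1,\dots,w_k$.

\emph{Expectation.} A bucket $b=(t_2,\dots,t_\ell,r)$ has probability $P(b)=O(n^{1-\ell})$. In each round the buckets are independent, and the size of $b$ is Poisson with mean $\lambda_b=n^{\ell/2}P(b)$. Since $\ell\geq2$, we have $\lambda_b=O(1)$. So $b$ contributes with probability $\theta_b\lambda_b^2$, where $c_0\le\theta_b\le1/2$ for a constant $c_0>0$. Its expected contribution is $\theta_bn^\ell\sum_iy_{b,i}y_{b,i}^\top$, where $i=(i_{\ell+1},\dots,i_q)$ ranges over $[k]^{q-\ell}$ and
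\[
y_{b,i}(t)=\E\Big[\mathbf 1\{t_1=t,\text{ bucket is }b\}\prod_{j>\ell}\tilde w_{i_j}(t_j)\Big].
\]
Define
\[
f_{b,i}(t)=\K_r\big(\av_t,\av_{t_2},\dots,\av_{t_\ell},\mu(\tilde w_{i_{\ell+1}}),\dots,\mu(\tilde w_{i_q})\big).
\]
This vector lies in $V$ and has bounded entries. By \eqref{eq:law}, $n^\ell y_{b,i}(t)=f_{b,i}(t)+O(1/n)$, except at $t_2,\dots,t_\ell$, where $y_{b,i}$ vanishes. So $\|n^\ell y_{b,i}-f_{b,i}\|=O(n^{-1/2})$. There are $O(n^{\ell-1})$ buckets. Hence $\E\hat\M$ is within $O(n^{-1/2})$, in operator norm, of
\[
\M_0:v\mapsto n^{1-\ell}\sum_{b,i}\theta_b\langle f_{b,i},v\rangle f_{b,i}.
\]
The operator $\M_0$ has bounded norm, and its range lies in $V$.

\emph{Concentration.} The matrix Bernstein inequality \cite{tropp12} concerns independent centered $n\times n$ matrices $X_i$ of norm at most $L$. If $\sum\E X_iX_i^\top$ and $\sum\E X_i^\top X_i$ have norm at most $v$, then $\sum X_i$ has norm at least $s$ with probability at most $2n\exp(-s^2/(2v+2Ls/3))$.

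Each contribution to $\M$ has at most one nonzero entry, and that entry is bounded. In one round, the expected number of contributions in row $t$, or in column $t$, is at most
\[
\sum_b\lambda_b^2P(t_1=t\mid b)\le n^\ell\max_bP(b)\cdot P(t_1=t)=O(1).
\]
So $L=O(1)$ and $v=O(R)$. For a small constant $\eta$ and $R=O(\eta^{-2}\log n)$, the operator norm of $\hat\M-\M_0$ is at most $\eta$ with probability $1-o(1)$.

\emph{Progress.} We claim that there are constants $\gamma_0,\eta_0>0$ with the following property for large $n$. If $|\bar\av-p|\le\eta_0$ and $w_1,\dots,w_k$ are within $\eta_0$ of $V$, then some unit $v\in V$ orthogonal to them has $\langle v,\M_0v\rangle\ge\gamma_0$.

Otherwise there is a sequence of counterexamples with $k$ fixed, $n\to\infty$ and $\gamma_0,\eta_0\to0$. Let $v_1,\dots,v_k$ be the projections of $w_1,\dots,w_k$ on $V$. Let $v_{k+1},\dots,v_C$ be an orthonormal basis of their orthogonal complement in $V$; these are orthogonal to $w_1,\dots,w_k$. Pass to a subsequence on which $\K$ tends to a symmetric $\alpha$-honest strategy $\K^\infty$, and each $\mu(v_j)$ tends to a vector $\beta_j$.

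The $v_j$ are orthonormal in the limit, so by \eqref{eq:basic} the $\beta_j$ form a basis. Since $v_1=\one$, we have $\beta_1=p$, and for $j>k$ the entries of $\beta_j$ sum to $\lim\langle v_j,\one\rangle=0$. Thus $\mathcal B=\mathrm{span}(\beta_1,\dots,\beta_k)$ and $\mathcal H=\mathrm{span}(\beta_{k+1},\dots,\beta_C)$ form a split. By Lemma~\ref{lem:clip}, $\mu(\tilde w_j)\to\beta_j$ for $j\le k$.

For $j>k$, add the tuples with repeated tasks to the sum defining $\M_0$, and use $\A^\top\A\succeq\sigma^2n\I$ in positions $2,\dots,\ell$. This gives
\[
\langle v_j,\M_0v_j\rangle\ge c_0\sigma^{2(\ell-1)}\sum_{x_2,\dots,x_\ell,r,i}\K_r\big(\mu(v_j),e_{x_2},\dots,e_{x_\ell},\mu(\tilde w_{i_{\ell+1}}),\dots,\mu(\tilde w_{i_q})\big)^2-O(1/n).
\]
The left side tends to zero. So $\K^\infty$ vanishes whenever its first argument is in $\mathcal H$ and its last $q-\ell$ arguments are in $\mathcal B$. By symmetry it masks the split to order $\ell=\ell^*$, a contradiction.

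\emph{Induction.} Let $\Delta_k$ be the largest distance from $w_1,\dots,w_k$ to $V$, so $\Delta_1=0$. If $\Delta_k\le\eta_0$ and $\eta\le\gamma_0/2$, the largest eigenvalue $\zeta$ of $\Pi\hat\M\Pi$ is at least $\gamma_0/2$. Then $w_{k+1}=\zeta^{-1}\Pi\hat\M w_{k+1}$. The vector $\hat\M w_{k+1}$ has bounded norm and is within $\eta$ of $V$, and $\Pi$ subtracts from it a bounded combination of $w_1,\dots,w_k$. Hence $\Delta_{k+1}=O(\eta+\Delta_k)$, with constants independent of $\eta$. For small $\eta$ the induction runs through all $C-1$ steps and gives $\Delta_C=O(\eta)$. Lemmas~\ref{lem:clip} and~\ref{lem:boost} finish the proof. The number of samples is $O(n^{\ell/2}\log n)$ with probability $1-o(1)$.
\end{proof}

\subsection{How a Coalition Hides the Data}

\begin{proof}[Proof of Proposition~\ref{prop:order}]
The first statement adapts Rao's bound for orthogonal arrays \cite{rao47}. Suppose that an $\alpha$-honest $\K$ masks a split to order $2h$. Take $u\in\mathcal H$ with $\|u\|_1=1$, so that $|u(c)|\le1/2$. Draw $x\sim p^{\otimes q}$ and then $r$ from row $x$ of $\K$. Put
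\[
Y_J=\prod_{j\in J}\mathrm{sign}(u(r_j))\frac{u(x_j)}{p(x_j)},\qquad Y=\sum_{|J|=h}Y_J.
\]
For $J\ne J'$, the expectation of $Y_JY_{J'}$ is a combination of values $\K_r(v_1,\dots,v_q)$, where $v_j=u$ on the symmetric difference of $J$ and $J'$, and $v_j=p$ outside $J\cup J'$. Expanding the other arguments in $\mathcal B\oplus\mathcal H$ shows that these values vanish. So
\[
\E Y^2\le\binom qh\Big(\sum_c\frac{u(c)^2}{p(c)}\Big)^h\le\binom qh\big(2\min_cp(c)\big)^{-h}.
\]
Under the honest strategy $r=x$, each $Y_J$ has mean one. Since $\K\ge\alpha\I$, we get $\E Y^2\ge\alpha\binom qh^2$. Comparing the two bounds proves the statement.

Now let $p(1)=p(2)$, $\mathcal B=\{v:v(1)=v(2)\}$ and $\mathcal H=\mathrm{span}(e_1-e_2)$. Let $\mathcal Z\subseteq\mathbb F_2^q$ be a linear code. Consider the strategy that draws $z\in\mathcal Z$ uniformly and exchanges options $1$ and $2$ in the positions where $z_j=1$. It is $|\mathcal Z|^{-1}$-honest. It multiplies a product tensor with $\mathcal H$-factors in positions $J$, and $\mathcal B$-factors elsewhere, by $\E\prod_{j\in J}(-1)^{z_j}$. So it masks to order $\ell$ if any $\ell$ coordinates of $z$ are uniform and independent. The even-weight code achieves $\ell=q-1$ with $|\mathcal Z|=2^{q-1}$. Dual BCH codes achieve $\ell=2h$ with $|\mathcal Z|\le(2q)^h$ \cite{abi86}; here $2h<q$, because $2^{-q}<\alpha\le(2q)^{-h}$.
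\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For the first part, let $\A$ be a uniformly random clustering. It is $\sigma$-conditioned with probability $1-o(1)$. If $m\le n\ln n/(2q)$, each task is unassigned with probability at least $(1-o(1))n^{-1/2}$, and these events are pairwise negatively correlated. So $\sqrt n/2$ tasks are unassigned with probability $1-o(1)$. Their clusters are independent of the data, but by Lemma~\ref{lem:copy} a copy would reveal them.

For the second part, write $\ell=\ell^*$, and let an $\alpha$-honest $\K$ mask $\mathcal B\oplus\mathcal H$ to order $\ell-1$. We may symmetrize $\K$. The agents play it independently. Choose a basis $p,\beta_2,\dots,\beta_k$ of $\mathcal B$ and a basis $\beta_{k+1},\dots,\beta_C$ of $\mathcal H$, with the entries of every $\beta_j$ summing to zero. The rows of $\A_0$ and of $\A$ are
\[
\mathbf b_t=p+\rho\sum_{j=2}^ks_{tj}\beta_j,\qquad\av_t=\mathbf b_t+\rho\sum_{j>k}z_{tj}\beta_j .
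\]
Here $s_t$ cycles through $\{\pm1\}^{k-1}$, the $z_{tj}$ are independent random signs, and the constant $\rho>0$ is small enough that all entries are at least $\min_cp(c)/2$. Then $\A_0$ has rank $k<C$. By the law of large numbers, $\bar\av\to p$ and $\A^\top\A/n\to p^\top p+\rho^2\sum_j\beta_j^\top\beta_j\succ0$.

Discard the reports whose column in $\K$ is zero. The likelihood ratio of one agent is
\[
\Lambda_z=\K_r(\av_{t_1},\dots,\av_{t_q})/\K_r(\mathbf b_{t_1},\dots,\mathbf b_{t_q}),
\]
and the denominator is bounded away from zero. Expand the numerator. By masking, $\Lambda_z-1=\sum_Tc_Tz^T$, where each monomial $z^T$ involves between $\ell$ and $q$ tasks, each once. The coefficient $c_T$ is a bounded function of the agent's data, and vanishes unless she received all these tasks. For an independent copy $z'$ of $z$, let
\[
X(z,z')=\E_{\A_0}[(\Lambda_z-1)(\Lambda_{z'}-1)]=\sum_{T,T'}\E_{\A_0}[c_Tc_{T'}]\,z^Tz'^{T'}.
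\]
There are $O(n^e)$ pairs $T,T'$ that together involve $e$ tasks, and the coefficient of each is $O(n^{-e})$. Since $e\ge\ell$, we get $\E X^2=O(n^{-\ell})$. The degree of $X$ is at most $2q$, so hypercontractivity \cite[Theorem 9.21]{odonnell14} gives $\E|X|^i\le(i^q\sqrt{\E X^2})^i$ for every integer $i\ge1$.

The likelihood ratio of the whole crowd is $\sum_{I\subseteq[m]}\Lambda_I$, where $\Lambda_I=\E_z\prod_{i\in I}(\Lambda_z^{(i)}-1)$ and $\Lambda_z^{(i)}$ is evaluated on agent $i$. Under $\A_0$ these terms are orthogonal, and $\E_{\A_0}\Lambda_I^2=\E X^{|I|}$. Also $\Lambda_I$ is orthogonal to every function that ignores some agent of $I$. By Cauchy--Schwarz, a statistic of degree $D\le n^{\xi/(2q)}$ satisfies
\[
(\E_\A f-\E_{\A_0}f)^2\le\mathrm{Var}_{\A_0}f\cdot\sum_{i=1}^D\binom mi\E X^i\le\mathrm{Var}_{\A_0}f\cdot\sum_{i\ge1}\big(O(mD^qn^{-\ell/2})\big)^i .
\]
The last sum is $O(n^{-\xi/2})$.

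To turn an aggregator into a test, answer $\A_0$ if it fails to output a matrix of rank $C$. Otherwise orthonormalize the columns of its output, and form $\W$ as in Lemma~\ref{lem:clip}. For an $\varepsilon$-copy these columns are within $O(\varepsilon)$ of $V$, so $\W$ is a seed. Compute $\W^\top\Z(\W)/n$ from $n$ fresh agents. By \eqref{eq:resp} and \eqref{eq:L}, with probability $1-o(1)$ its $\smin$ is $\Omega(1)$ in this case, and $o(1)$ under $\A_0$.

For the third part, define $\nu'\in(0,1/2)$ by $(1-2\nu')^q=1-2\nu$. Let the signal of task $t$ be the secret bit $s_t$, flipped with probability $\nu'$. With probability $1-o(1)$, the state matrix has prior $(\frac12,\frac12)+o(1)$ and is $\sigma$-conditioned for a constant $\sigma=\sigma(\nu)$. Use the even-weight strategy from the proof of Proposition~\ref{prop:order}, which is $\alpha$-honest. A report is then uniform among the vectors with the same parity as the signals. This parity is distributed as the label of an LPN sample. So each LPN sample can be converted into the data of one agent. By Lemma~\ref{lem:copy}, the DMI-clustering of a copy is $s$ up to complement. It is easy to compute, since for $C=2$ the determinant is linear in the indicator of the first cluster.
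\end{proof}

\section{Conclusion and Discussion}

The clustering view of information aggregation extends from per-task strategies to coalitions that use everybody's signals. It also gives advice on design. People should receive different subsets of the tasks, since a common questionnaire protects only the projective class of the data. For redundant tasks, a workload above $\log_2(1/\alpha)$ lets an honest $\alpha$ fraction determine the result. A larger workload reduces the crowd that our efficient aggregator needs.

Several questions remain. Our lower bounds for efficient aggregators are conditional or limited to low-degree tests, and our constants are at least exponential in $q$. It would be useful to find the right dependence on $q$ and $\sigma$. Theorem~\ref{thm:proj} asks for a good projective-invariant counterpart of DMI-clustering. One could also study coalitions that partly recognize the tasks, and payments that use the recovered clustering to keep the honest minority honest.

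\end{document}
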